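# When Do Two Watermarked Models Agree? A Square-Root Law and the Cost of Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-transport watermarks such as HeavyWater choose each token by coupling the next-token distribution with random scores. We ask how often two language models that share a key emit different tokens when their next-token distributions are at total variation distance $\delta$. For arbitrary scores the answer can be $m-1$ times $\delta$, where $m$ is the vocabulary size. With unlimited side information, we prove that independence of the scores alone gives the bound $4\sqrt\delta$, for every vocabulary and all score densities. The square root is optimal. For i.i.d. scores with a log-concave distribution function, the bound improves to $O(\delta\log(1/\delta))$. For a regular class of score laws, we determine the worst case up to constants, jointly in $m$ and $\delta$. The worst-case amplification of $\delta$ is bounded for exponential tails, of order $\sqrt{\log m}$ for HeavyWater's lognormal scores, and of order $\log m$ for Pareto scores. We also treat finite side information, where even Gumbel scores exhibit the square root.

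## 1 Introduction

A distortion-free watermark turns a next-token distribution and some shared side information into a token. HeavyWater, presented in Chapter 4 of Long's thesis [1] and in [2], does this by optimal transport (OT). The side information gives each token an i.i.d. score, and the watermarker uses the coupling with the largest expected score. Gumbel scores recover the Gumbel watermark [3]. HeavyWater uses heavy-tailed scores in order to improve detection.

Chapter 2 of the same thesis studies predictive multiplicity [4]. Models of equal quality can disagree on individual inputs, and an intervention that leaves aggregate metrics looking good can increase this arbitrariness. Language models also come in nearly identical versions, such as a model, its quantized copy and its distilled drafter. A watermark is an intervention applied to all of them. Reading the two chapters together suggests a question.

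> *If two similar models are watermarked with the same key, how often do they emit different tokens, and how does this depend on the score distribution?*

This probability determines whether a watermarked text can be reproduced after a small change to the model. It is also the rejection rate of drafter-invariant speculative decoding [5, 6]. Distortion metrics cannot see it, because each model separately keeps its distribution. It can be large because a small change of marginal may make an OT plan pass mass along a long chain of tokens.

### 1.1 Main Contributions

Let $m$ be the vocabulary size and $\delta$ the total variation distance between the two next-token distributions.

1. We prove that any independent scores give disagreement at most $4\sqrt\delta$, whatever $m$ is (Theorem 1). The order $\sqrt\delta$ is attained by i.i.d. scores (Proposition 1).
2. We improve this to $5\delta\ln(e/\delta)$ for i.i.d. scores with a log-concave distribution function, including lognormal scores (Theorem 2).
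3. We give matching upper and lower bounds in $(m,\delta)$ in terms of one tail parameter (Theorem 3). Among regular laws, disagreement is linear in $\delta$ uniformly in $m$ exactly when the tail is of exponential type.
4. We extend the square-root law to finite score matrices, with an additive term (Theorem 4). We also compute the disagreement exactly in one finite example (Proposition 2).

Proofs are given in the appendices.

### 1.2 Related Works

**Correlated sampling.** Two parties with shared randomness can sample with disagreement at most $2\delta/(1+\delta)$, and this is optimal in the worst case [7, 8]. Gumbel sampling achieves it [5], which has been used to combine watermarking with speculative decoding [6]. Hu and Huang [9] study the trade-off between these two goals. The Gumbel analysis rests on the closed form of the exponential race. We are not aware of an earlier bound independent of $m$ for general scores.

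**Stability of optimal transport.** The closest result is that of Bansil and Kitagawa [10, Theorem 1.3]. They bound the mass that changes cell in semi-discrete OT by $O(m\delta)$ and show that the factor $m$ is needed. Lemma 1(ii) below is their acyclicity argument.

For general targets, OT maps are Hölder stable [11]. For log-concave sources the optimal exponent is $1/3$ in the Wasserstein distance $W_2$ [12, 13]. The constant must grow with the dimension, even for Gaussian sources [14]. Our setting is quadratic-cost transport from a product measure to the vertices of the standard simplex. There, Theorem 1 reads
$$\|T_P-T_Q\|_{L^2}\le 2^{5/4}\,W_2(P,Q)^{1/2}$$
for the transport maps, with no dependence on the dimension or the source.

**Tools.** The description of semi-discrete plans by potentials [15] and the Laplacian form of their Jacobian [16] are standard. The tree in Proposition 2 is the linkage tree of Sturmfels and Zelevinsky [17]. A change of variables to dual potentials also appears in Mordant's study of random assignment [18].

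## 2 Problem Formulation

The vocabulary is $[m]$. A score function $f$ and side information $S$ define the score vector $\xi=(f(1,S),\dots,f(m,S))$. HeavyWater draws an $m\times k$ matrix $f$ with i.i.d. entries, and [1, 2] analyze it as $k\to\infty$. We work in this limit until Section 5. Thus **$\xi_1,\dots,\xi_m$ are independent and have densities.**

For *potentials* $a\in[-\infty,\infty)^m$, not all $-\infty$, put
$$X_a=\arg\max_i\,(a_i+\xi_i).$$
Suppose $X_a\sim P$ and the scores are integrable. Then $X_a$ maximizes $\mathbb E\,\xi_X$ over all couplings with $X\sim P$, because $\mathbb E\,a_X$ is the same for all of them.

**Lemma 1 (One-Way Switching).**

*(i) For every distribution $P$ on $[m]$ there are potentials $a$ with $X_a\sim P$.*

*(ii) Let $X=X_a\sim P$ and $X'=X_{a'}\sim Q$. Discard tokens with $a_i=a_i'=-\infty$, and number the rest so that $b_i=a_i'-a_i$ is nondecreasing. Almost surely, $X\ne X'$ implies $b_X<b_{X'}$. For every $c$,*
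$$\Pr(X\le c<X')\le \mathsf{TV}(P,Q).\tag{1}$$

We call the left side of (1) a *cut probability*. Taking $P=Q$ shows that $X_a$ is almost surely determined by its law, so we write $X_P$ for the watermarked token.

**Definition 1 (Arbitrariness).** The arbitrariness of the watermark on the pair $P,Q$ is
$$A(P,Q)=\Pr(X_P\ne X_Q).$$

This is a metric. The coupling inequality and (1) give
$$\mathsf{TV}(P,Q)\le A(P,Q)\le(m-1)\,\mathsf{TV}(P,Q).\tag{2}$$

**Example 1 (Dependent Scores).** Without independence, the upper bound in (2) is attained. The scores $\xi_i=iU$, with $U$ uniform, give inverse transform sampling. Let $P$ be uniform on $\{1,\dots,m-1\}$ and $Q$ uniform on $\{2,\dots,m\}$. Then $\mathsf{TV}(P,Q)=1/(m-1)$, yet the two tokens always differ.

## 3 Independent Scores: A Square-Root Law

Independence excludes Example 1 because it prevents switches from concentrating on a sparse set of token pairs.

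**Lemma 2 (Product Domination).** *For any potentials $a,a'$ there are probability vectors $\mu,\nu$ such that*
$$\Pr(X_a=i,\ X_{a'}=j)\le4\mu_i\nu_j\qquad\text{for all }i\ne j.$$

In the order of Lemma 1, the cut bound limits long switches and Lemma 2 limits short ones. Balancing the two gives our first main result.

**Theorem 1 (Square-Root Law).** *For every $m$, all independent scores with densities, and all $P,Q$,*
$$A(P,Q)\le4\sqrt{\mathsf{TV}(P,Q)}.$$

The scores need not be identically distributed or have any moments. In the language of discrete choice, the theorem applies to every additive random utility model with independent shocks. If a price change moves market shares by $\delta$, then at most a fraction $4\sqrt\delta$ of consumers switch.

**Proposition 1 (Optimality of the Exponent).** *For every $0<\delta\le1/4$ there are a vocabulary, an i.i.d. score law and distributions $P,Q$ with $\mathsf{TV}(P,Q)=\delta$ and $A(P,Q)\ge0.4\sqrt\delta$.*

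**Remark 1 (Sinkhorn Regularization).** With regularization $\varepsilon>0$, the watermarked distribution is proportional to $\exp((a_i+\xi_i)/\varepsilon)$. It can be sampled as the argmax for the scores $\xi_i+\varepsilon G_i$, where the $G_i$ are i.i.d. Gumbel. If the two models share the $G_i$, Theorem 1 applies for every $\varepsilon$, even when the $\xi_i$ are discrete.

## 4 The Arbitrariness Cost of Heavy Tails

Now let the scores be i.i.d. with distribution function $F$ and density $\varphi$. Define the worst-case arbitrariness
$$\omega_F(m,\delta)=\sup\{A(P,Q):\ P,Q\text{ on }[m],\ \mathsf{TV}(P,Q)\le\delta\}.$$
Put
$$H=-\ln F,\qquad r=\varphi/F,\qquad \sigma=H/r.$$
In the upper tail, $\sigma\sim(1-F)/\varphi$. We use three conditions.

- **(C1)** For some $x_0\ge-\infty$, the density vanishes outside $(x_0,\infty)$ and is bounded, positive and $C^1$ on that interval. The function $\ln F$ is concave.
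- **(C2)** $\limsup_{x\to\infty}\sigma'(x)<\infty$. This von Mises-type condition excludes tails heavier than every power law.
- **(C3)** $\varphi'/\varphi\ge-B$ on $(x_0,\infty)$ for some $B>0$. This excludes tails lighter than exponential.

We call $F$ *regular* if all three hold. Condition (C1) concerns the distribution function rather than the density, so it allows heavy tails.

**Theorem 2 (Near-Linear Bound).** *Under (C1), for all $m$ and $0<\delta\le1$,*
$$\omega_F(m,\delta)\le5\,\delta\ln(e/\delta).$$

Whether the logarithm is needed depends on the tail. For real $n>0$, define $u_n$ by $H(u_n)=1/n$, and let $\sigma_n=\sigma(u_n)$. The maximum of $n$ scores lies near $u_n$ and fluctuates on the scale $\sigma_n$.

**Definition 2 (Scale Ratio).** $\Gamma_m=\max\{\sigma_n/\sigma_{n'}:\ 1\le n,n'\le m\}$.

**Theorem 3 (Tail Characterization).** *Let $F$ be regular. For all $m\ge2$ and $0<\delta\le1$,*
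$$\omega_F(m,\delta)\asymp\delta\cdot\min\{\ln(e/\delta),\ \ln(e\Gamma_m)\},$$
*with constants depending only on $F$. The lower bound needs only (C1) and (C2).*

The lower bound comes from groups of tokens whose maxima fluctuate on very different scales. Such groups behave like a priority list, in which each group either wins or defers to the later ones. Moving mass from the first group to the last then displaces mass at a constant fraction of the groups in between.

The following laws are regular (Appendix C.4), and Theorem 3 gives these orders of growth.

| Score law | $\sup_{P\ne Q}A(P,Q)/\mathsf{TV}(P,Q)$ | $\sup_m\omega_F(m,\delta)$ |
|---|---|---|
| Gumbel, logistic, Gamma with shape $\ge1$ | $1$ | $\delta$ |
| Density $\propto e^{-x^\alpha}$ on $x>1$, with $0<\alpha<1$ | $\ln\ln m$ | $\delta\ln(e/\delta)$ |
| Lognormal (HeavyWater) | $\sqrt{\ln m}$ | $\delta\ln(e/\delta)$ |
| Pareto | $\ln m$ | $\delta\ln(e/\delta)$ |

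No other order can appear in the last column for a regular law. It is $\delta$ when $\Gamma_m$ is bounded and $\delta\ln(e/\delta)$ otherwise. If $\Gamma_m$ is bounded, then $H$ decays exponentially, so every regular heavy-tailed law is of the second kind. Gaussian scores also have order $\delta\ln(e/\delta)$, since they satisfy (C1) and (C2) and have $\sigma_n\to0$.

The thesis finds Gamma scores best among the laws it compares theoretically, and adopts lognormal scores on empirical grounds. Theorem 3 separates these two choices: only Gamma scores have amplification bounded independently of the vocabulary.

## 5 Finite Side Information

Let $f$ be an $m\times k$ matrix whose columns are i.i.d. copies of $\xi$. Let $\pi_P$ be an optimal coupling of $P$ with the uniform distribution on $[k]$. Define $A_k(P,Q)$ as the fraction of $s\in[k]$ for which $\pi_P(\cdot\mid s)$ and $\pi_Q(\cdot\mid s)$ are not one and the same point mass. This bounds the disagreement probability, however the models sample given $s$.

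**Theorem 4 (Finite Score Matrices).** *There is an absolute constant $C$ with the following property. Let $m,k\ge2$ and $n\le m$, and let the scores be independent with densities. With probability at least $1-1/k$ over the matrix, all pairs $P,Q$ that are each supported on at most $n$ tokens satisfy*
$$A_k(P,Q)\le C\sqrt{\mathsf{TV}(P,Q)+\frac{n\ln(mk)}k}.$$

The bound holds simultaneously for all such pairs, so it covers a matrix that is drawn once and reused. When the support is as large as $k$, the linear behavior of Section 4 fails even for Gumbel scores.

**Proposition 2 (An Exact Finite Example).** *Let $m=k+1$, and let the entries of $f$ be i.i.d. Gumbel. Let $P$ be uniform on $[m]\setminus\{1\}$ and $Q$ uniform on $[m]\setminus\{2\}$, so that $\delta=1/k$. Then*
$$\mathbb E\,A_k(P,Q)=\frac{4^k}{2k\binom{2k}k}\sim\frac12\sqrt{\pi\delta}\qquad(k\to\infty).$$

## 6 Conclusion

With unlimited side information, independent scores make an OT watermark stable under changes of the model, uniformly in the vocabulary size. For regular laws the tail then determines the rate, and heavy tails cost a logarithmic factor. Arbitrariness is therefore a criterion for choosing scores alongside detection and distortion.

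**Limitations.** The results are worst-case, and we have not measured the effect on real models. The constants in Theorem 3 depend on $F$. Theorem 4 is informative only when $k$ is much larger than $n\ln(mk)$. We do not cover tilting, or SimplexWater, whose scores are dependent.

**Future directions.** We do not know whether $\mathbb E\,A_k(P,Q)=O(\sqrt\delta)$ holds for every i.i.d. continuous score law when $P$ and $Q$ are uniform on $k$ tokens each. The best constant in Theorem 1 is also open.

## Appendix A: Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

(i) Set $a_i=-\infty$ outside the support of $P$. On the support, consider
$$\Phi(a)=\mathbb E\big[\max_i(a_i+\xi_i)-\max_i\xi_i\big]-\langle a,P\rangle.$$
This function is finite, convex and invariant under adding a constant to $a$. Ties have probability zero, so its gradient is $\mathrm{Law}(X_a)-P$. For nonconstant $a$,
$$\Phi(ta)/t\to\max_ia_i-\langle a,P\rangle>0\qquad(t\to\infty).$$
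Hence $\Phi$ has a minimizer, and the gradient vanishes there.

(ii) Suppose $X=i\ne j=X'$. Almost surely $a_i+\xi_i>a_j+\xi_j$ and $a_j'+\xi_j>a_i'+\xi_i$, which gives $b_i<b_j$. Thus $X\le X'$, and
$$\Pr(X\le c<X')=\Pr(X\le c)-\Pr(X'\le c)\le\mathsf{TV}(P,Q).\qquad\square$$

### A.2 Proof of Lemma 2

Let $G_l$ and $\tilde G_l$ be the distribution functions of $Z_l=a_l+\xi_l$ and $Z_l'=a_l'+\xi_l$. Put $\Pi=\prod_lG_l$, $\tilde\Pi=\prod_l\tilde G_l$, and
$$q_l(x,y)=\Pr(Z_l\le x,\ Z_l'\le y)\le\sqrt{G_l(x)\tilde G_l(y)}.$$

Condition on $Z_i=x$ and $Z_j'=y$. These variables are independent, and they determine $Z_i'$ and $Z_j$. The event $\{X_a=i,\ X_{a'}=j\}$ requires $Z_i'\le y$ and $Z_j\le x$. Call $(x,y)$ *admissible* if these two inequalities hold. The conditional probability of the event is then $\prod_{l\ne i,j}q_l(x,y)$.

For admissible $(x,y)$, we have $\{Z_i\le x\}\subseteq\{Z_i'\le y\}$, so $q_i(x,y)=G_i(x)$. Likewise $q_j(x,y)=\tilde G_j(y)$. Therefore
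$$\begin{aligned}
\Pr(X_a=i,\ X_{a'}=j)&=\iint_{\text{admissible}}\ \prod_{l=1}^mq_l(x,y)\,\frac{dG_i(x)}{G_i(x)}\,\frac{d\tilde G_j(y)}{\tilde G_j(y)}\\
&\le\int\sqrt\Pi\,\frac{dG_i}{G_i}\ \cdot\int\sqrt{\tilde\Pi}\,\frac{d\tilde G_j}{\tilde G_j}.
\end{aligned}$$
Call the last two factors $2\mu_i$ and $2\nu_j$. Then $\sum_i2\mu_i=\int\Pi^{-1/2}\,d\Pi=2$, and the same holds for $\nu$. $\square$

### A.3 Proof of Theorem 1

Number the tokens as in Lemma 1. Let $\delta>0$ be *any* upper bound on the cut probabilities. We show that $\Pr(X\ne X')\le4\sqrt\delta$.

Divide $[0,1]$ into consecutive intervals $I_1^\nu,I_1^\mu,I_2^\nu,I_2^\mu,\dots$, where $|I_i^\nu|=\nu_i/2$ and $|I_i^\mu|=\mu_i/2$. On the event $X\ne X'$, draw $U$ and $V$ independently and uniformly from $I_X^\mu$ and $I_{X'}^\nu$. Then $U<V$, and the following two facts hold.

- By Lemma 2, $(U,V)$ has sub-probability density at most $16$. It is supported on $I^\mu\times I^\nu$, where $I^\mu=\bigcup_iI_i^\mu$ and $I^\nu=\bigcup_iI_i^\nu$ are disjoint.
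- If $t\in I_c^\mu\cup I_{c+1}^\nu$, then $U<t<V$ implies $X\le c<X'$. So $\Pr(U<t<V)\le\delta$ for every $t$.

Split $[0,1]$ into $N$ equal cells. The probability that $U$ and $V$ fall in different cells is at most $(N-1)\delta$. The probability that both fall in a given cell $E$ is at most
$$16\,|E\cap I^\mu|\,|E\cap I^\nu|\le4/N^2.$$
Thus $\Pr(X\ne X')\le(N-1)\delta+4/N$. Take $N=\lceil2/\sqrt\delta\rceil$. $\square$

### A.4 Proof of Proposition 1

Let $p=\sqrt\delta$ and $m=\lceil1/p\rceil+1$. Put $\xi_i=W_i+U_i$, with all variables independent. Here $U_i$ is uniform on $[0,1]$, and $W_i$ equals $0$, $3$ or $-4m$ with probabilities $p$, $p$ and $1-2p$. Call token $i$ *active* if $W_i\ge0$. Take $a_i=2i$ and $a_i'=4i$, and let $P,Q$ be the laws of $X_a,X_{a'}$.

If no token is active, both rules choose $m$. Otherwise $X_{a'}$ is the last active token. The rule $X_a$ chooses the same token, unless that token has $W=0$ and its predecessor has $W=3$. In that case it chooses the predecessor.

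So the only switches are $j\to j+1$, with probabilities
$$\phi_j=p^2(1-2p)^{m-1-j},\qquad 1\le j<m.$$
These are nondecreasing in $j$, so only token $m$ gains mass. Hence $\mathsf{TV}(P,Q)=\phi_{m-1}=\delta$, while
$$A(P,Q)=\sum_j\phi_j=\frac p2\big(1-(1-2p)^{m-1}\big)\ge\frac p2(1-e^{-2}).\qquad\square$$

## Appendix B: Proof of Theorem 2

By (2), $A$ is continuous. It therefore suffices to prove upper bounds for distributions of full support.

### B.1 Reduction to a Flow

Assume (C1). For $a\in\mathbb R^m$, put
$$\Pi(x)=\prod_{i=1}^mF(x-a_i),\qquad r_i(x)=r(x-a_i),\qquad R=\sum_{i=1}^mr_i=(\ln\Pi)'.$$
On the half-line $\{\Pi>0\}$, each $r_i$ is positive, continuous and nonincreasing.

We will sometimes add a *floor token* $0$, with constant score $\xi_0=0$ and potential $a_0=x_*$ satisfying $\Pi(x_*)>0$. Lemma 1 and its proof remain valid with this token. Without a floor, $x_*$ denotes the left end of $\{\Pi>0\}$. Define symmetric weights
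$$w_{ij}=\int_{x_*}^\infty r_ir_j\Pi\,dx\quad(i\ne j,\ i,j\ge1),\qquad w_{0i}=r_i(x_*)\Pi(x_*),\tag{3}$$
the latter only when there is a floor. We call the integration variable $x$ the *height*.

Let $p(a)$ be the law of $X_a$. For $i\ge1$,
$$p_i(a)=\int_{x_*}^\infty\varphi(x-a_i)\prod_{l\ne0,i}F(x-a_l)\,dx,$$
and $p_0=\Pi(x_*)$. Differentiation gives $\partial p_i/\partial a_j=-w_{ij}$ for $j\ne i$. The weights are positive, and they are continuous in $a$ by dominated convergence.

Since $p$ is invariant under constant shifts, its Jacobian is the graph Laplacian of $w$. This is positive definite modulo constants, and the domain of $p$ is convex. Together with Lemma 1(i), this shows that $p$ is a $C^1$ diffeomorphism from potentials modulo constants onto the open simplex.

Let $\delta=\mathsf{TV}(P,Q)$, let $a(t)$ be the potentials of $P_t=(1-t)P+tQ$, and put $b=\dot a(t)$. Then
$$\sum_jw_{ij}(b_i-b_j)=Q(i)-P(i).$$
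Summing over a set $T=\{b>\theta\}$ or $T=\{b\ge\theta\}$ gives
$$\sum_{i\in T,\ j\notin T}w_{ij}\,|b_i-b_j|\le\delta.\tag{4}$$

For symmetric weights $v$, define the *flow* $J(v)=\sum_{i<j}v_{ij}|b_i-b_j|$. We claim that
$$A(P,Q)\le\sup_{0\le t\le1}J(w).\tag{5}$$
Indeed, suppose the potentials change by $h$. A switch $i\to j$ requires that $i$ win before the change, with a lead over $j$ of less than $h_j-h_i$. This has probability $w_{ij}(h_j-h_i)_++o(|h|)$. By the triangle inequality, the function $t\mapsto A(P,P_t)$ has upper right derivative at most $J(w)$. It is Lipschitz by (2), and (5) follows.

### B.2 Bounding the Flow

The edges at any single token carry flow at most $2\delta$. Those leading to larger values of $b$ cross one cut of the form (4), and those leading to smaller values cross another. The next lemma extends this observation.

**Lemma 3 (Median Cut).** *Let $\pi$ be a probability vector and $\kappa\ge0$, with $w_{ij}\ge\kappa_i\pi_j$ for all $i\ne j$. If symmetric weights $v\ge0$ satisfy $\sum_{j\ne i}v_{ij}\le M\kappa_i$ for all $i$, then $J(v)\le2M\delta$.*

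*Proof.* Choose $\theta$ and $\alpha\in[0,1]$ with $\pi(b>\theta)+\alpha\pi(b=\theta)=1/2$. Then also $\pi(b<\theta)+(1-\alpha)\pi(b=\theta)=1/2$.

Average (4) over $T=\{b\ge\theta\}$ and $T=\{b>\theta\}$, with weights $\alpha$ and $1-\alpha$. On each crossing edge, $|b_i-b_j|=|b_i-\theta|+|b_j-\theta|$. Use $w_{ij}\ge\kappa_i\pi_j$ for the first summand and $w_{ij}\ge\kappa_j\pi_i$ for the second. This gives
$$\delta\ge\frac12\sum_i\kappa_i|b_i-\theta|.$$
Finally, $J(v)\le\sum_i\big(\sum_{j\ne i}v_{ij}\big)|b_i-\theta|\le2M\delta$. $\square$

Fix a height $x>x_*$. Let $\pi$ be the law of $X_a$ conditioned on $\max_i(a_i+\xi_i)\le x$. Thus $\Pi(x)\pi_j=\int_{x_*}^xr_j\Pi$ for $j\ge1$, and $\Pi(x)\pi_0=\Pi(x_*)$ if there is a floor. Because $r_i$ is nonincreasing, (3) gives
$$w_{ij}\ge r_i(x)\Pi(x)\,\pi_j\qquad(i\ge1,\ j\ne i).\tag{6}$$
Apply Lemma 3 with $\kappa_i=r_i(x)\Pi(x)$, $\kappa_0=0$ and $M=R(x)$. It shows that the flow density at height $x$ satisfies
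$$\sum_{1\le i<j}r_i(x)r_j(x)\Pi(x)\,|b_i-b_j|\le2\delta R(x).$$
Integrating, for $y\ge x_*$ with $\Pi(y)>0$,
$$\text{the flow at heights above }y\text{ is at most }2\delta\ln\frac1{\Pi(y)}.\tag{7}$$

### B.3 Truncation

We may assume $0<\delta<1$. Add to the potentials of $P$ a floor that wins with probability $\delta$. Let $\tilde X$ be the new winner and $\tilde P$ its law. Define $\tilde X'$ and $\tilde Q$ from $Q$ in the same way. Both laws have full support, and
$$\mathsf{TV}(\tilde P,\tilde Q)\le\sum_{i\ge1}(P(i)-Q(i))_++\sum_{i\ge1}(Q(i)-\tilde Q(i))=2\delta.$$

Along the segment from $\tilde P$ to $\tilde Q$, we have $\Pi(x_*)=\delta$ throughout. By (7), with $2\delta$ as the distance, the edges between ordinary tokens carry flow at most $4\delta\ln(1/\delta)$. The edges at the floor carry at most $4\delta$.

If $\tilde X=\tilde X'\ne0$, then $X_P=X_Q$. Hence (5) gives
$$A(P,Q)\le\Pr(\tilde X\ne\tilde X')+\delta\le4\delta\ln(e/\delta)+\delta.$$
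The theorem follows because $\delta\ln(e/\delta)$ is increasing on $(0,1]$. $\square$

## Appendix C: Proof of Theorem 3

Constants in this appendix depend only on $F$.

### C.1 Estimates for Maxima

We have $\sigma'=-1-\sigma r'/r\ge-1$. By (C2), there is therefore $D\ge1$ with $|\sigma'|\le D$ on $[u_{1/2},\infty)$. Since $(\ln H)'=-1/\sigma$,
$$|\ln\sigma_n-\ln\sigma_{n'}|\le D\,|\ln n-\ln n'|\qquad(n,n'\ge\tfrac12).\tag{8}$$

**Lemma 4.** *There are $C_0,c_0,\gamma>0$ such that, for every integer $n\ge1$, the variable $V_n=(\max_{i\le n}\xi_i-u_n)/\sigma_n$ has the following properties.*

*(a) $\Pr(V_n\le0)=1/e$.*

*(b) Its density is at most $C_0$ everywhere and at least $c_0$ on $[-\gamma,\gamma]$.*

*(c) $\Pr(V_n>y)\le(1+Dy)^{-1/D}$ for $y\ge0$.*

*Proof.* Put $x=u_n+\sigma_ny$ and $h=nH(x)$. Then $\Pr(V_n\le y)=e^{-h}$, which gives (a). For $y\ge0$ we have $\sigma(x)\le\sigma_n(1+Dy)$. Integrating $(\ln H)'=-1/\sigma$ gives $h\le(1+Dy)^{-1/D}$, which proves (c).

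The density at $y$ equals
$$\sigma_n\,n\,r(x)e^{-h}=\frac{\sigma_n}{\sigma(x)}\,he^{-h}.$$
We bound it above on three ranges.

- For $x\ge u_n$ it is at most $1$, because $r$ is nonincreasing.
- For $u_1\le x\le u_n$ it is at most $h^{D+1}e^{-h}$, by (8).
- For $x<u_1$ it equals $\sigma_nn\varphi(x)F(x)^{n-1}\le\sigma_1\|\varphi\|_\infty n^{D+1}e^{1-n}$.

These bounds are uniform in $n$. Where $1/2\le h\le2$, (8) gives $2^{-D}\le\sigma(x)/\sigma_n\le2^D$. So the density is bounded below on this range, and the range contains $|y|\le2^{-D}\ln2$. $\square$

### C.2 Upper Bound

By Theorem 2 and (5), it suffices to prove $J(w)\le C\delta\ln(e\Gamma_m)$, with no floor. Let $\Pi(x_1)=e^{-2}$. Let $x_2$ be the largest $x\le x_1$ with $\Pi(x)>0$ and $R(x)\ge4B$. If there is none, put $x_2=x_*$, so that the last range below is empty.

**Heights above $x_1$.** By (7), the flow is at most $4\delta$.

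**Heights between $x_2$ and $x_1$.** We have $\sum_iH(x_1-a_i)=2$, so the terms lying in $[1/m,2]$ sum to at least $1$. For those tokens, (8) gives $\sigma(x_1-a_i)\le2^D\sigma_1\Gamma_m$. Since $r=H/\sigma$,
$$R(x_1)\ge\frac1{2^D\sigma_1\Gamma_m}.$$
Hence $(x_2,x_1]$ splits into $O(\ln(e\Gamma_m))$ intervals $I$ on which $R\le2R(x)$, where $x$ is the right endpoint of $I$.

For one such interval, take
$$\pi_j=\frac{r_j(x)}{R(x)},\qquad\kappa_i=R(x)\int_Ir_i\Pi,\qquad v_{ij}=\int_Ir_ir_j\Pi.$$
Then $w_{ij}\ge v_{ij}\ge\kappa_i\pi_j$ and $\sum_{j\ne i}v_{ij}\le2\kappa_i$. By Lemma 3, the interval carries flow at most $4\delta$.

**Heights below $x_2$.** At most one token has $r_i(x_2)>R(x_2)/2$. Its edges carry flow at most $2\delta$, and we remove them.

For any other token $i$, let $\Pi_i(x)=\prod_{l\ne i}F(x-a_l)$. The function $\ln\Pi_i$ is concave and has slope at least $2B$ at $x_2$. Together with (C3), this gives, for $x\le x_2$ with $\Pi_i(x)>0$,
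$$\varphi(x-a_i)\le\varphi(x_2-a_i)\,e^{B(x_2-x)}\le\varphi(x_2-a_i)\sqrt{\Pi_i(x_2)/\Pi_i(x)}.$$
Therefore
$$\sum_{j\ne i}\int_{x_*}^{x_2}r_ir_j\Pi=\int_{x_*}^{x_2}\varphi(x-a_i)\,d\Pi_i(x)\le2r_i(x_2)\Pi(x_2).$$
By (6) at $x_2$ and Lemma 3, the remaining flow is at most $4\delta$. Adding the three ranges proves the upper bound. $\square$

### C.3 Lower Bound

**Construction.** Fix a large constant $K\ge e^{2D}$ and then a small constant $\epsilon>0$. Suppose that $n_1,\dots,n_L$ are positive integers with $L\ge2$ and $\sum_\ell n_\ell\le m$. Suppose also that their scales $\tau_\ell=\sigma_{n_\ell}$ satisfy $\tau_\ell\ge K\tau_{\ell+1}$.

Form groups of sizes $n_\ell$. Give each token of group $\ell$ the potential $-u_{n_\ell}$, and discard the other tokens. Let $P$ be the law of the winner. The group maxima $Y_\ell$ of potential plus score are independent, and $Y_\ell/\tau_\ell$ is distributed as $V_{n_\ell}$. By Lemma 4(a), group $1$ wins with probability at least $(1-1/e)e^{1-L}>e^{-L}$.

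For $0\le t<e^{-L}$, obtain $P_t$ from $P$ by moving mass $t$ evenly from group $1$ to group $L$. Then $\mathsf{TV}(P,P_t)=t$. By Appendix B.1 and symmetry, the new potentials shift each group $\ell$ by an amount $b_\ell$ that is continuous in $t$.

Let $X,X'$ be the winning *groups* under $P,P_t$, and put
$$\Delta_j=b_{j+1}-b_j,\qquad\psi_j=\Pr\big(\{X,X'\}=\{j,j+1\}\big).$$
Call $b$ *small* if $|\Delta_j|\le\epsilon\tau_je^{j-L}$ for all $j$. In that case, since $K\ge2e$,
$$|b_\ell-b_{\ell'}|\le2\epsilon\,\tau_\ell\,e^{\ell-L}\qquad(\ell<\ell').\tag{9}$$

**Step 1: Adjacent switches.** We show that, for small $b$,
$$\psi_j\ge c_1e^{-j}|\Delta_j|/\tau_j.\tag{10}$$
Normalize $b_{j+1}=0$, and impose four conditions.

- Require $Y_{j+1}\in[\gamma\tau_{j+1}/2,\ \gamma\tau_{j+1}]$. This has probability at least $c_0\gamma/2$.
- Require $Y_j$ to lie between $Y_{j+1}$ and $Y_{j+1}+\Delta_j$. Provided $\gamma/K+\epsilon\le\gamma$, this has conditional probability at least $c_0|\Delta_j|/\tau_j$.
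- Require $Y_\ell\le-|b_\ell|$ for all $\ell<j$. By (9) and Lemma 4, this has probability at least $\prod_{\ell<j}(e^{-1}-2C_0\epsilon e^{\ell-L})$. For small $\epsilon$, the product is at least $e^{1-j}/2$.
- Require $Y_\ell\le\gamma\tau_{j+1}/4$ for all $\ell>j+1$. This fails with probability at most $\sum_{i\ge1}(1+D\gamma K^i/4)^{-1/D}$, which is at most $1/2$ for large $K$.

Take $\epsilon<\gamma/8$. Under these conditions, (9) shows that group $j+1$ beats every group other than $j$, both before and after the shift. The order of groups $j$ and $j+1$ is reversed by the shift. Independence now gives (10).

**Step 2: Long switches.** We show that, for small $b$ and $\ell<\ell'$,
$$\Pr(X=\ell,\ X'=\ell')\le C\,e^{-(\ell'-\ell)}\sum_{j=\ell}^{\ell'-1}\psi_j.\tag{11}$$
Normalize $b_{\ell'}=0$ and condition on $Y_{\ell'}=\tau_{\ell'}v$. The event requires $Y_\ell$ to lie in a given interval of length at most $|b_\ell|$. This has probability at most $C_0|b_\ell|/\tau_\ell$.

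The event also requires $Y_i\le\tau_{\ell'}v_++|b_i|$ for every $i<\ell'$ with $i\ne\ell$. By (9) and Lemma 4, each of these conditions has probability at most
$$\min\{1,\ e^{-1}+C_0K^{i-\ell'}v_++2C_0\epsilon e^{i-L}\}\le\exp\big(-1+\min\{1,eC_0K^{i-\ell'}v_+\}+2eC_0\epsilon e^{i-L}\big).$$
We have $\sum_{i\ge1}\min\{1,eC_0K^{-i}v_+\}\le\log_K(1+v_+)+C$. So the product of these probabilities is at most
$$Ce^{-\ell'}(1+v_+)^{1/\ln K}.$$
By Lemma 4(c) and $\ln K\ge2D$, its expectation over $v$ is at most $Ce^{-\ell'}$. Using (10),
$$\Pr(X=\ell,\ X'=\ell')\le Ce^{-\ell'}\sum_{j=\ell}^{\ell'-1}\frac{|\Delta_j|}{\tau_\ell}\le C\sum_{j=\ell}^{\ell'-1}e^{j-\ell'}K^{\ell-j}\psi_j.$$
Since $K\ge e$, this proves (11).

**Step 3: The shift stays small.** All switches between two given groups cross one cut, so $\psi_j\le t$ by Lemma 1. As long as $b$ is small, (10) gives $|\Delta_j|\le t\tau_je^j/c_1$.

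Put $c_2=\min\{1,c_1\epsilon\}$. If $t<c_2e^{-L}$, this bound is strictly below $\epsilon\tau_je^{j-L}$. All $\Delta_j$ vanish at $t=0$ and are continuous in $t$. Hence $b$ is small for every $t<c_2e^{-L}$.

**Step 4: Counting displacement.** For such $t$, (11) gives
$$t(L-1)=\mathbb E[X'-X]\le\sum_{\ell<\ell'}(\ell'-\ell)\Pr(X=\ell,\ X'=\ell')\le C\sum_j\psi_j\sum_{i\ge1}i^2e^{-i}.$$
Since $\sum_j\psi_j\le A(P,P_t)$, we obtain
$$\omega_F(m,\delta)\ge c(L-1)\delta\qquad\text{whenever }\delta<c_2e^{-L}.\tag{12}$$

**Step 5: Choosing the groups.** By (8), the values $\sigma_n$ over integers $1\le n\le m/2$ span a ratio of at least $3^{-2D}\Gamma_m$. Consecutive values differ by a factor of at most $2^D$. We can therefore select at least $c\ln\Gamma_m-C$ of them with successive ratios at least $K$.

By (8) again, the selected sizes differ pairwise by factors of at least $K^{1/D}>2$. So they sum to at most $m$, and any subfamily can be used.

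Take $L$ as large as this selection and the condition in (12) allow. If no $L\ge2$ is allowed, then $\min\{\ln(e/\delta),\ln(e\Gamma_m)\}$ is bounded, and the trivial bound $\omega_F(m,\delta)\ge\delta$ suffices. This proves the lower bound. $\square$

### C.4 The Examples

Each law in the table satisfies (C1). All but the lognormal have a density that is log-concave or is decreasing on its support. The lognormal distribution function is the Gaussian one composed with a concave function. In each case $\varphi'/\varphi$ is bounded below.

For (C2), use $\sigma'=-1+H-\sigma\varphi'/\varphi$ and $\sigma\sim(1-F)/\varphi$. In the order of the table, $\sigma(x)$ is asymptotic to a constant multiple of
$$1,\qquad x^{1-\alpha},\qquad x/\ln x,\qquad x,$$
and $\sigma'$ has a finite limit. Evaluating at $u_n$ shows that $\ln(e\Gamma_m)$ has order $1$, $\ln\ln m$, $\sqrt{\ln m}$ and $\ln m$, respectively.

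## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 4

Let $\Pr_k$ be the empirical measure of the columns, and put $\eta=n\ln(mk)/k$. We may assume $\eta\le1$. Break ties in $X_a$ by token index.

**Uniform convergence.** Consider the events $\{X_a\ne X_{a'}\}$ and $\{X_a\in T,\ X_{a'}\notin T\}$, where $a$ and $a'$ each have at most $n$ finite entries. Fix the finite coordinates and the restriction of $T$ to them. The trace of such an event on $2k$ points is then determined by the signs of at most $2kn^2$ affine functions of at most $2n$ variables. So the class has at most $N=\exp(O(n\ln(mk)))$ traces on any $2k$ points.

We use the relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1]. They state that, with probability at least $1-2\zeta$, every event $E$ in the class satisfies
$$|\Pr(E)-\Pr\nolimits_k(E)|\le2\sqrt{\max\{\Pr(E),\Pr\nolimits_k(E)\}\,\frac{\ln(4N/\zeta)}k}.$$
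Taking $\zeta=1/(2k)$ gives
$$\Pr(E)\le2\Pr\nolimits_k(E)+C\eta,\qquad\Pr\nolimits_k(E)\le2\Pr(E)+C\eta.\tag{13}$$

**Potentials.** By linear programming duality, there are potentials $a$, finite exactly on the support of $P$, such that $\pi_P(\cdot\mid s)$ is supported on the maximizers of $a_i+f(i,s)$.

Almost surely, for all such $a$, fewer than $n$ columns have a tie. Otherwise, choosing one tied pair in each of $n$ columns would produce a cycle on at most $n$ tokens. An alternating sum of distinct matrix entries would then vanish, which has probability zero. Define $a'$ from $Q$ in the same way.

**Conclusion.** Let $\delta=\mathsf{TV}(P,Q)$, and let $T$ be an initial segment in the order of Lemma 1. On columns without ties, no switch enters $T$ from outside. Hence
$$\Pr\nolimits_k(X_a\in T,\ X_{a'}\notin T)\le P(T)-Q(T)+4n/k\le\delta+4n/k.$$
By (13), all true cut probabilities of the pair $(a,a')$ are at most $2\delta+C\eta$. Appendix A.3 then gives
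$$\Pr(X_a\ne X_{a'})\le4\sqrt{2\delta+C\eta}.$$
Apply (13) once more, and add $2n/k$ for the tied columns. $\square$

### D.2 Proof of Proposition 2

**The tree.** Consider the optimal plan for the uniform distribution on all $k+1$ tokens. It is almost surely unique, and its support is a forest with at most $2k$ edges. Each column has mass $1/k>1/(k+1)$, so it meets at least two tokens. Hence each column meets exactly two. The support can thus be viewed as a tree $\mathcal T$ on the tokens, with edges labeled by the columns.

Root $\mathcal T$ at token $i$, and assign each column to its endpoint farther from the root. This gives a matching $M_i$ that omits $i$. The dual potentials of the plan certify that $M_i$ is optimal among such matchings, and this optimum is almost surely unique. The matchings $M_1$ and $M_2$ differ exactly on the path from $1$ to $2$. Therefore
$$kA_k(P,Q)=\operatorname{dist}_{\mathcal T}(1,2).$$

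**Its law.** Every edge-labeled tree is the support of a feasible plan, namely the average of its $k+1$ rooted matchings. It equals $\mathcal T$ exactly when the potentials solving $f(i,s)=\alpha_i+\beta_s$ on the tree satisfy $f(i,s)\le\alpha_i+\beta_s$ elsewhere.

With $\alpha_1=0$, the change of variables from the $2k$ tree entries to the potentials is unimodular. Put $y_i=e^{-\alpha_i}$ and $z_s=e^{-\beta_s}$. A tree with token degrees $d_i$ then has probability
$$\int\prod_iy_i^{d_i}\prod_sz_s^2\;e^{-(\sum_iy_i)(\sum_sz_s)}\prod_{i\ge2}\frac{dy_i}{y_i}\prod_s\frac{dz_s}{z_s}=\frac{\prod_i(d_i-1)!}{(2k-1)!}.$$
Here we integrated over $z$ first and then used Dirichlet's integral.

The numerator counts the planar embeddings of the tree, and each embedding can be rooted at $2k$ corners. So $\mathcal T$ has the shape of a uniformly random rooted plane tree with $k$ edges. The tokens $1$ and $2$ form a uniformly random pair of its vertices.

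There are $\binom{2k}k/(k+1)$ such trees. The sum of the distances, over all these trees and all unordered pairs of vertices, is $k4^{k-1}$ [20]. Hence
$$\mathbb E\operatorname{dist}_{\mathcal T}(1,2)=\frac{(k+1)\,k\,4^{k-1}}{\binom{2k}k\binom{k+1}2}=\frac{4^k}{2\binom{2k}k}.$$
Stirling's formula gives the stated asymptotics. $\square$
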